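# The Log Density Gradient of a Low-Rank MDP Is Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The log density gradient turns a policy gradient into an average of immediate rewards. We ask how large it can be when the dynamics have rank $k$ at every step but may change with time or with an uncontrolled context, as in episodic linear MDPs. Without a rank assumption, its root mean square can be of order $\sqrt H$ at horizon $H$. We prove that the worst case is $\Theta((\log H)^{k-2})$ for every fixed $k\ge2$, whatever the number of states, and we give a sharp pointwise bound. We also let the rank grow. Up to $k=\log H$, the worst case is $(1+k^{-1}\log H)^{k-2}$ within a factor $2^{O(k)}$. For polynomial ranks up to $\sqrt H$, it is $\Theta((kH)^{1/3})$. The main tool is a new inequality for martingales that take at most $k$ values at each time. It also bounds the residual error of discounted critics, gives polylogarithmic smoothness of the objective, and improves the dependence on width in Steinberger's coin theorem.

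## 1 Introduction

Katdare, Joshi and Driggs-Campbell (2024), building on Morimura et al. (2010), compute policy gradients by learning the **log density gradient** $\nabla_\theta\log d_\gamma^{\pi_\theta}$ and multiplying it by the reward. The size of this function matters throughout their approach. It controls the variance of the gradient estimate, it multiplies the value function in their residual error, and the projection set of their algorithm must be large enough to represent it.

Two bounds on its size are standard. If the policy score is at most $G$, the root mean square of the log density gradient is at most $G\sqrt H$, where $H=1/(1-\gamma)$. Its maximum is at most a constant times $G$ times the number of states. Neither bound is small for a large MDP with a long horizon.

We show that low rank changes the answer, even when the features change at every step. Let $\Gamma(k,H)$ be the largest possible root mean square of a directional derivative of $\log d_\gamma^{\pi_\theta}$ at rank $k$, with $G=1$. As $H$ grows, it behaves as follows.

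| Rank | $\Gamma(k,H)$ |
|---|---|
| $k\ge2$ fixed | $\Theta\big((\log H)^{k-2}\big)$ |
| $2\le k\le\log H$ | $2^{\pm O(k)}\,(1+k^{-1}\log H)^{k-2}$ |
| $k/\log H\to\infty$ and $k\le\sqrt H$ | $(kH)^{1/3-o(1)}$ |
| $H^\alpha\le k\le\sqrt H$, with $\alpha>0$ fixed | $\Theta\big((kH)^{1/3}\big)$ |
| $k\ge\sqrt H$ | $\Theta(\sqrt H)$ |

The paper makes three contributions. **1.** We bound the total variation of a martingale with at most $k$ values at each time. **2.** We deduce the table, together with a pointwise bound on the log density gradient for every $\gamma\in[0,1]$. **3.** We apply these bounds to the residual error, to smoothness, and to the coin problem for branching programs.

Section 2 sets up the model and Section 3 reviews earlier work. Section 4 gives the upper bounds and Section 5 their consequences. Section 6 gives matching examples. Longer proofs are in the appendix.

## 2 Background and Motivation

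**Notation.** Logarithms are natural, and $C$ is an absolute constant that may change between lines. For an integer $k\ge2$ and a real $H\ge1$, put

$$
K(k,H)=\Big[33\Big(1+\frac{\log H}{k}\Big)\Big]^{k-2},\qquad \phi(p)=p\log\frac ep .
$$

The function $\phi$ is concave and increasing on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$. Since $(1+k^{-1}\log\lambda)^{k}\le\lambda$ for $\lambda\ge1$,

$$
K(k,t)\le K(k,H)\max\{1,t/H\}\qquad(t\ge1). \tag{1}
$$

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma,d_0)$ with rewards in $[0,1]$. The policy $\pi_\theta(a|s)$ is positive and differentiable, and $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ at the parameter under study. We write $\partial$ for the derivative along an arbitrary unit vector.

Let $\mu_t$ be the law of $s_t$. For $\gamma<1$, define $d_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_t$. Whenever we consider average reward, we assume a finite mixing time $\tau$: after $\tau$ steps, the laws from any two initial states are within $1/2$ in total variation. Then $d_1$ is the stationary distribution. With $d_\gamma(s,a)=d_\gamma(s)\pi_\theta(a|s)$ and $J_\gamma=\mathbb E_{d_\gamma}[r]$,

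$$
\nabla_\theta J_\gamma=\mathbb E_{d_\gamma}\big[\nabla_\theta\log d_\gamma(s,a)\,r(s,a)\big].
$$

The state-action and state log density gradients differ by the policy score. We therefore study $\nabla_\theta\log d_\gamma(s)$, on the support of $d_\gamma$.

**Assumption 1 (rank $k$).** States are pairs $s=(z,x)$, and

$$
\mathcal P(z',x'\,|\,z,x,a)=\mathcal Q(z'|z)\,\mathcal P_{z,z'}(x'|x,a).
$$

Here $\mathcal Q$ is any stochastic matrix. Each $\mathcal P_{z,z'}$ is a stochastic matrix of rank at most $k$, with rows indexed by $(x,a)$.

The context $z$ is outside the agent's control, but the policy and the reward may depend on it. Taking $z$ to be a clock gives episodic linear and low-rank MDPs (Jin et al., 2020; Agarwal et al., 2020). The context may also be an external process such as demand or weather. The full matrix $\mathcal P$ can have arbitrarily large rank.

Assumption 1 does not provide $k$ latent states. The number of latent states can be superpolynomial in the rank (Agarwal et al., 2020).

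## 3 Related Work

### 3.1 Occupancy Gradients and Sensitivity

Morimura et al. (2010) and Katdare et al. (2024) estimate the log density gradient by temporal difference and min-max methods. Huang and Jiang (2024) estimate it by regression in episodic problems.

The entrywise perturbation bound of O'Cinneide (1993) grows with the number of states. Its refinements use hitting probabilities (Thiede et al., 2015) or the number of perturbed states (Owen and Horowitz, 2023). Assumption 1 bounds none of these quantities.

General smoothness bounds for the normalized objective are linear in $H$ (Yuan et al., 2022), or polynomial in mixing parameters for average reward (Kumar et al., 2024). The horizon-free regret bound of Zhang et al. (2024) for linear MDPs assumes the same transition kernel at every step.

### 3.2 The Coin Problem

The closest results concern read-once branching programs of width $k$ and length $n$. These are MDPs with a clock, $k$ states per stage, and coin flips as actions.

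Following Brody and Verbin (2010), Steinberger (2013) showed that the smallest bias such a program can detect has order $(\log n)^{-(k-2)}$ for fixed $k$. Steinke et al. (2017) give the corresponding derivative bound $(C\log n)^{k-2}$, and Chattopadhyay et al. (2018) treat higher orders. Braverman, Garg and Zamir (2021) showed that the required width changes from logarithmic to polynomial at bias $n^{-1/3}$.

The exponents $k-2$ and $1/3$ for programs are therefore due to these authors, and our examples adapt their constructions. To our knowledge, four things here are new:

- the extension from width to rank;
- the sharp relative bound for events of small probability, which is what a logarithmic derivative requires;
- the improvement of the base $\log n$ to $1+k^{-1}\log n$;
- the tight trade-off $(kn)^{1/3}$.

Rossman (2018) obtained a comparable improvement of the base for bounded-depth formulas.

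### 3.3 Martingale Variation

A bounded martingale can have total variation of order $\sqrt H$ (Mertens and Zamir, 1977). Our bound for martingales with few values uses a potential function in place of the random restrictions of the coin literature.

Three ingredients have precedents. The decomposition in Lemma 1 is the extreme-point argument used to simulate measurements with shared randomness (see Dall'Arno et al., 2017). The interlacing in Lemma 3 is a standard exchange argument for Monge costs (see Aggarwal et al., 1994). Geometric weights combined with a tunable exponent appear in work on the $s$-energy of averaging systems, a quantity introduced by Chazelle (2011). All facts needed for the bounds are proved below.

## 4 Log Density Gradient at Low Rank

We first reduce the problem to a statement about martingales, then bound their variation, and finally return to occupancy measures.

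### 4.1 From Rank to Few States

Although a rank $k$ kernel need not factor through $k$ latent states, it is an average of kernels that each use at most $k$ states.

**Lemma 1.** Let $P(x'|x,a)$ be a stochastic matrix of rank at most $k$. Then $P$ is a convex combination of stochastic matrices that each have at most $k$ nonzero columns.

*Proof.* Delete the zero columns. The set $\{\zeta\ge0:P\zeta=\mathbf 1\}$ is a bounded polytope containing $\mathbf 1$, so $\mathbf 1$ is a convex combination of its vertices. The columns in the support of a vertex are linearly independent, so there are at most $k$ of them. The matrices $P\operatorname{diag}(\zeta)$, for these vertices $\zeta$, give the decomposition. ∎

Fix an integer $H\ge1$. Draw the context path $z_0,\dots,z_H$. Then, independently at each step, draw a matrix from the decomposition of $\mathcal P_{z_t,z_{t+1}}$. We call the resulting time-varying MDP a *component*. The original trajectory law is a mixture of the component laws, with weights that do not depend on $\theta$.

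Fix a component and a set $B\subseteq\mathcal S$. Put

$$
M_0=\mathbb P(s_H\in B),\qquad M_t=\mathbb P(s_H\in B\mid s_t)\quad(1\le t\le H).
$$

This is a martingale with at most $k$ values at each time. The score $g_t=\partial\log\pi_\theta(a_t|s_t)$ has mean zero given the history up to $s_t$. Differentiating the trajectory law gives

$$
|\partial\,\mathbb P(s_H\in B)|
=\Big|\sum_{t<H}\mathbb E\big[g_t(M_{t+1}-M_t)\big]\Big|
\le G\sum_{t<H}\mathbb E|M_{t+1}-M_t|. \tag{2}
$$

### 4.2 Martingales with Few Values

The values of $M_t$ can move with $t$ and form clusters at many scales. The next lemma controls them inside one window. Let $\Psi(y)=y^2/2$ for $|y|\le2$, and $\Psi(y)=2|y|-2$ otherwise.

**Lemma 2.** Let $X_0,\dots,X_n$ be a real martingale with finitely many values, where $n\le H$. Suppose that each of $X_1,\dots,X_n$ takes at most $k-1$ values in $(-2,2)$. Put

$$
\beta=\mathbb E\Psi(X_n)-\mathbb E\Psi(X_0)+\max_{0\le t\le n}\mathbb P(|X_t|<2).
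$$

Then

$$
\sum_{t<n}\mathbb E\big[|X_{t+1}-X_t|\,\mathbf 1\{|X_t|\le1\}\big]\le C\,K(k,H)\,\beta .
$$

The proof is in Appendices A.1 and A.2. Its potential is a weighted sum of the errors made by optimally quantizing $X_t$ with $1,2,\dots,k-2$ points. One such error can decrease along a martingale, because its loss function is concave between quantization points. However, optimal quantizers of consecutive sizes interlace, so the convexity at each size pays for the concavity at the next.

**Theorem 1.** Let $M_0,\dots,M_H$ be a martingale in $[0,1]$ with $M_0=p$ constant. If each $M_t$ takes at most $k$ values, then

$$
\sum_{t<H}\mathbb E|M_{t+1}-M_t|\le\min\big\{C\,K(k,H)\,\phi(p),\ (2kHp^2)^{1/3}\big\}.
$$

*Proof.* The first bound follows by covering $[0,1]$ with windows; see Appendix A.3.

For the second, let $m_{t,y}=\mathbb P(M_t=y)$ and $\delta_{t,y}=\mathbb E[\,|M_{t+1}-y|\mid M_t=y]$, for the at most $kH$ pairs with $t<H$ and $m_{t,y}>0$. Orthogonality of martingale increments gives

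$$
\sum m_{t,y}\delta_{t,y}^2\le\operatorname{Var}(M_H)\le p.
$$

Let $M'$ be an independent copy of $M$. Given $(M_t,M_t')$, the expected increment of $|M_t-M_t'|$ is nonnegative by Jensen's inequality. It is at least $\delta_{t,y}$ when $M_t=M_t'=y$. Hence

$$
\sum m_{t,y}^2\delta_{t,y}\le\mathbb E|M_H-M_H'|\le2p.
$$

Now write $m\delta=(m\delta^2)^{1/3}(m^2\delta)^{1/3}\cdot1$ and apply Hölder's inequality. ∎

### 4.3 Bounds on the Log Density Gradient

Apply Theorem 1 to (2) and average over components. Both $\phi(p)$ and $p^{2/3}$ are concave. Therefore, for every $t\ge1$ and $B\subseteq\mathcal S$,

$$
\|\nabla_\theta\mu_t(B)\|\le G\min\big\{C\,K(k,t)\,\phi(\mu_t(B)),\ (2kt\,\mu_t(B)^2)^{1/3}\big\}. \tag{3}
$$

This is the episodic form of our result. The next theorem gives the discounted and average-reward forms.

**Theorem 2.** Suppose that Assumption 1 holds. Put $H=1/(1-\gamma)$ if $\gamma<1$, and $H=2\tau^2$ if $\gamma=1$.

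1. Let $B$ be a state or a set of states with $d_\gamma(B)>0$, and let $\ell=\log(e/d_\gamma(B))$. Then
$$
\|\nabla_\theta\log d_\gamma(B)\|\le C\,G\,\ell\,K(k,H\ell).
$$
2. If $\gamma<1$, then in every direction
$$
\big(\mathbb E_{s\sim d_\gamma}[(\partial\log d_\gamma(s))^2]\big)^{1/2}
\le C\,G\min\big\{K(k,H),\ (kH)^{1/3},\ \sqrt H\big\}.
$$

The proof is in Appendix A.4. Part 2 gives all the upper bounds in the table. No bound on feature norms or on the numbers of states, contexts or actions is needed.

## 5 Consequences

Katdare et al. (2024, Proposition 2) show that using a discounted critic for the average-reward gradient omits the residual

$$
\mathcal R_\gamma=(1-\gamma)\,\mathbb E_{s\sim d_1}\big[\nabla_\theta\log d_1(s)\,V_\gamma(s)\big],
$$

where $V_\gamma$ is the unnormalized discounted value function. At fixed rank, this residual is small once the critic's horizon exceeds the mixing time by a polylogarithmic factor.

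**Proposition 1.** Under Assumption 1, for every $\gamma<1$,

$$
\|\mathcal R_\gamma\|\le C\,G\,(1-\gamma)\,\tau\,K(k,2\tau^2).
$$

The pointwise bound also controls second derivatives.

**Proposition 2.** Suppose that Assumption 1 holds, $H=1/(1-\gamma)<\infty$, and the policy is twice continuously differentiable. Suppose also that $\|\nabla_\theta\pi_\theta\|\le G\pi_\theta$ and $\|\nabla_\theta^2\pi_\theta\|\le G_2\pi_\theta$ for all $\theta,s,a$. Then $J_\gamma$ is $L$-smooth with

$$
L=C\big(G^2K(k,H)^2\log(ekH)+G_2K(k,H)\big).
$$

In particular, exact gradient ascent with step $1/L$ reaches $\|\nabla_\theta J_\gamma\|\le\varepsilon$ within $\lceil2L/\varepsilon^2\rceil$ iterations.

Both propositions are proved in Appendix A.5.

Finally, consider a branching program of width $k$ and length $n$ that reads coins with heads probability $\frac12+\theta$. For $|\theta|\le1/4$, the score is at most $4$. Integrating (3) shows that its acceptance probabilities at $\theta=\pm\eta$, for $\eta\le1/4$, differ by at most

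$$
C\eta\min\{K(k,n),(kn)^{1/3}\}.
$$

Detecting bias $n^{-c}$ with constant advantage therefore needs width $\Omega_c(\log n)$. The bound $(C\log n)^{k-2}$ gives only $\Omega_c(\log n/\log\log n)$. Detecting bias $\eta$ also needs width $\Omega(1/(n\eta^3))$.

## 6 Matching Examples

The examples have actions $\pm1$ and the policy $\pi_\theta(\pm1|s)=(1\pm\theta)/2$, evaluated at $\theta=0$. Thus $G=1$. The context is a clock that counts from $0$ to $n$, and $x$ takes at most $k$ values, so Assumption 1 holds.

**Theorem 3.**

1. Let $2\le k\le\frac14\log n$ and $1\le\ell\le\sqrt n$. There is such an MDP with a state $s$ satisfying $\frac12e^{-\ell}\le\mu_n(s)\le e^{-\ell}$ and
$$
|\partial\log\mu_n(s)|\ge\Big(\frac{\log n}{4k}\Big)^{k-2}\log\frac1{\mu_n(s)}.
$$
2. Let $2\le b\le\sqrt n$ be an integer, let $R=\log n/\log b$, and let $k\ge3bR$. There is such an MDP with
$$
\mathbb E_{\mu_n}|\partial\log\mu_n|\ge2^{-R-1}(bn)^{1/3}.
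$$

The constructions are in Appendix A.6. Part 1 shows that the factor $\log(e/p)$ in (3) is needed together with the full power of $\log n$.

To obtain discounted examples, take $n=\lfloor H/2\rfloor$ and freeze the state when the clock reaches $n$. On these final states, $d_\gamma=\gamma^n\mu_n$ with $\gamma^n\ge1/2$. The lower bounds in the table now follow.

- **First two rows.** Use part 1 with $\ell=1$. If $k>\frac14\log n$, then $1+k^{-1}\log H$ is bounded, and an MDP that records one action suffices.
- **Third row.** Use part 2 with $b=\lfloor k/(3\log H)\rfloor$, for which $R=o(\log H)$.
- **Fourth row.** Use part 2 with $b=\lfloor\alpha k/6\rfloor$, for which $R\le2/\alpha$ when $H$ is large.
- **Last row.** Use the fourth row and monotonicity in $k$.

## 7 Conclusion and Future Work

At fixed rank, the log density gradient has polylogarithmic root mean square, even when the dynamics change at every step. Polynomial growth first becomes possible at rank of order $\log H$, and the unrestricted order $\sqrt H$ requires rank of order $\sqrt H$.

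The best constant in the base of $K$ and the $o(1)$ term in the table remain undetermined. Our results bound the size of the log density gradient, not the cost of learning it. It would be useful to know whether temporal difference or min-max estimators can exploit these bounds.

## A Appendix

### A.1 Smooth Quantization

Fix $\epsilon\in(0,1]$. Fix also a twice continuously differentiable function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3/2,3/2]$ and $0$ outside $(-2,2)$.

For extended reals $(c,c')\ne(-\infty,\infty)$, define

$$
u_{c,c'}(y)=\Big(\frac1{y-c}+\frac1{c'-y}\Big)^{-1}\quad\text{if }c<y<c',
$$

and $u_{c,c'}(y)=0$ otherwise.

For $j\ge1$, a *$j$-codebook* is a tuple $\mathbf c=(c_1\le\dots\le c_j)\in[-2,2]^j$. Set $c_0=-\infty$ and $c_{j+1}=\infty$, and call the nonempty intervals $(c_i,c_{i+1})$ its *cells*. Its loss is

$$
f_{\mathbf c}=\chi\sum_{i=0}^j u_{c_i,c_{i+1}}^{1+\epsilon}.
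$$

A codebook is *optimal* for a finitely valued variable $Y$ if it minimizes $\mathbb Ef_{\mathbf c}(Y)$ among codebooks of its size. Optimal codebooks exist by compactness.

**Lemma 3.** Let $j\ge1$ and let $\mathbf c$ be an optimal $(j+1)$-codebook for $Y$. There is an optimal $j$-codebook $\mathbf b$ with $c_i\le b_i\le c_{i+1}$ for $1\le i\le j$.

*Proof.* The derivative of $(vw/(v+w))^{1+\epsilon}$ in $v$ is

$$
(1+\epsilon)\Big(\frac{vw}{v+w}\Big)^{\epsilon}\Big(\frac w{v+w}\Big)^2,
$$

which increases with $w$. Substitute $v=(y-c)_+$ and $w=(c'-y)_+$. It follows that $W(c,c')=\mathbb E[\chi(Y)u_{c,c'}(Y)^{1+\epsilon}]$ is submodular in $(c,c')$. Infinite arguments are covered by taking limits.

Consequently the cost $E(\mathbf y)=\sum_iW(y_i,y_{i+1})$ satisfies

$$
E(\mathbf y\wedge\mathbf y')+E(\mathbf y\vee\mathbf y')\le E(\mathbf y)+E(\mathbf y') \tag{4}
$$

for sorted sequences of equal length, where $\wedge$ and $\vee$ act coordinatewise. Repeating an infinite endpoint does not change the cost.

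Take any optimal $j$-codebook $\mathbf b$, pad it on the right with an extra $+\infty$, and apply (4) with $\mathbf c$. The minimum is a $(j+1)$-codebook, so its cost is at least that of $\mathbf c$. The maximum is therefore an optimal $j$-codebook, with entries $b_i\vee c_i$.

Pad this new codebook on the left with an extra $-\infty$ and apply (4) again. Now the maximum is a $(j+1)$-codebook, so the minimum is an optimal $j$-codebook. Its entries $(b_i\vee c_i)\wedge c_{i+1}$ lie in $[c_i,c_{i+1}]$. ∎

Let $\rho_{\mathbf c}(y)=\min_{1\le i\le j}|y-c_i|$. Define $\kappa_{\mathbf c}(y)=D^{\epsilon-1}$ on a bounded cell of length $D$, and $\kappa_{\mathbf c}(y)=0$ on the two unbounded cells.

**Lemma 4.** The function $f_{\mathbf c}$ has an absolutely continuous derivative, and $0\le f_{\mathbf c}\le16\cdot\mathbf 1_{(-2,2)}$. For an absolute constant $C_1$,

$$
f_{\mathbf c}''\ge\chi\,\big(\epsilon\rho_{\mathbf c}^{\epsilon-1}-12\kappa_{\mathbf c}\big)-C_1
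\quad\text{almost everywhere on }(-2,2).
$$

*Proof.* On a bounded cell $(c,c')$ of length $D$, we have $u=(y-c)(c'-y)/D$. Thus $(u')^2=1-4u/D$ and $u''=-2/D$. Since $u\le\rho_{\mathbf c}\le D$,

$$
(u^{1+\epsilon})''=(1+\epsilon)\Big[\epsilon u^{\epsilon-1}-(4\epsilon+2)\frac{u^\epsilon}D\Big]
\ge\epsilon\rho_{\mathbf c}^{\epsilon-1}-12D^{\epsilon-1}.
$$

On an unbounded cell, $u=\rho_{\mathbf c}$ and $(u^{1+\epsilon})''\ge\epsilon\rho_{\mathbf c}^{\epsilon-1}$.

At each codebook point the first derivative tends to zero from both sides, and the second derivative is locally integrable. This proves the regularity claim.

On $[-2,2]$ we have $u\le4$ and $|u'|\le1$. Hence $u^{1+\epsilon}\le16$ and $|(u^{1+\epsilon})'|\le8$. The product rule gives the inequality with $C_1=16\|\chi'\|_\infty+16\|\chi''\|_\infty$. ∎

### A.2 Proof of Lemma 2

Put

$$
m=k-1,\qquad \epsilon=\Big(1+\frac{\log H}k\Big)^{-1},\qquad \lambda=\frac{12}\epsilon,\qquad \Lambda=1+C_1\sum_{j=1}^{m-1}\lambda^{m-j}.
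$$

Let $Q_j(t)$ be the minimum of $\mathbb Ef_{\mathbf c}(X_t)$ over $j$-codebooks. Define the potential

$$
\Phi(t)=\sum_{j=1}^{m-1}\lambda^{m-j}Q_j(t)+\Lambda\,\mathbb E\Psi(X_t).
$$

We have $0\le Q_j(t)\le16\,\mathbb P(|X_t|<2)$ and $\sum_{j=1}^{m-1}\lambda^{m-j}\le2\lambda^{m-1}$. Therefore

$$
\Phi(n)-\Phi(0)\le C\lambda^{m-1}\beta. \tag{5}
$$

**Step 1: a convex function for each time.** Fix $t<n$. Choose an $m$-codebook $\mathbf c^m$ containing every value of $X_{t+1}$ in $(-2,2)$. Its expected loss is zero, so it is optimal for $X_{t+1}$. Lemma 3 gives optimal codebooks $\mathbf c^{m-1},\dots,\mathbf c^1$, each interlacing the preceding one. Write $f_j,\rho_j,\kappa_j$ for the functions attached to $\mathbf c^j$, and set

$$
F=\sum_{j=1}^{m-1}\lambda^{m-j}f_j+\Lambda\Psi .
$$

Then $\mathbb EF(X_{t+1})=\Phi(t+1)$ and $\mathbb EF(X_t)\ge\Phi(t)$, so

$$
\mathbb EF(X_{t+1})-\mathbb EF(X_t)\le\Phi(t+1)-\Phi(t). \tag{6}
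$$

For $j\ge2$, the closure of every bounded cell of $\mathbf c^j$ contains a point of $\mathbf c^{j-1}$. Hence $\kappa_j\le\rho_{j-1}^{\epsilon-1}$. Also $\kappa_1=0$. Since $\lambda\epsilon=12$, the bounds from Lemma 4 telescope to

$$
F''\ge1+12\chi\,\rho_{m-1}^{\epsilon-1}\quad\text{almost everywhere on }(-2,2). \tag{7}
$$

When $m=1$, we have $F=\Psi$ and the last term is omitted. Outside $[-2,2]$, $F''=0$. Thus $F$ is convex.

**Step 2: the convexity pays for the movement.** Put $\eta=1/(2H)$. Let $|y|\le1$, and let $Y$ have mean $y$ and be supported on values of $X_{t+1}$. We claim that

$$
\mathbb E|Y-y|\le\eta+8\eta^{-\epsilon}\big(\mathbb EF(Y)-F(y)\big). \tag{8}
$$

Both sides are affine in the law of $Y$. That law is a mixture of laws with mean $y$, each supported on at most two of its atoms. It is therefore enough to treat two values $y_-<y<y_+$. The two sides are symmetric, so assume $\delta:=y_+-y\ge y-y_-$.

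If $\delta\le\eta$, then (8) follows from convexity. Otherwise put $\delta'=\min\{\delta,1/2\}\ge\eta$. We show that $F''\ge\frac12(\delta')^{\epsilon-1}$ almost everywhere on $(y,y+\delta')$.

- If $\delta\ge1/2$, this follows from $F''\ge1$.
- If $\delta<1/2$, then $y_-$ and $y_+$ lie in $(-3/2,3/2)$ and both belong to $\mathbf c^m$. Hence $m\ge2$, and $[y_-,y_+]$ contains a point of $\mathbf c^{m-1}$. On this interval $\rho_{m-1}\le2\delta$ and $\chi=1$, so (7) gives the bound.

It follows that

$$
F(y_+)-F(y)-F'(y)\delta=\int_y^{y_+}(y_+-\xi)F''(\xi)\,d\xi\ge\tfrac14(\delta')^\epsilon\delta .
$$

The corresponding expression at $y_-$ is nonnegative, and $\mathbb P(Y=y_+)\,\delta=\frac12\mathbb E|Y-y|$. Thus $\mathbb EF(Y)-F(y)\ge\frac18\eta^\epsilon\,\mathbb E|Y-y|$, which proves (8).

**Step 3: summation.** Apply (8) conditionally on $X_t=y$ for $|y|\le1$. For the other values of $X_t$, the expected increment of $F$ is nonnegative. By (6),

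$$
\mathbb E\big[|X_{t+1}-X_t|\,\mathbf 1\{|X_t|\le1\}\big]\le\eta\beta+8\eta^{-\epsilon}\big(\Phi(t+1)-\Phi(t)\big).
$$

Summing over $t$ and using (5) bounds the total by

$$
\beta/2+C(2H)^\epsilon(12/\epsilon)^{k-2}\beta.
$$

Finally, $(2H)^\epsilon\le2e^k$ and $12e<33$. ∎

### A.3 Proof of the First Bound in Theorem 1

The sequence $D_t=\mathbb E|M_t-p|$ is nondecreasing and at most $\min\{2p,1\}$. Steps with $D_{t+1}=0$ contribute nothing.

For each $A\in\{1/2,1/4,\dots\}$, the steps with $A<D_{t+1}\le2A$ form an interval $t_0\le t<t_1$, which we call a *phase*. A phase is empty unless $A<2p$.

Fix a nonempty phase. A *window* $(c-2\sigma,c+2\sigma)$ has *core* $[c-\sigma,c+\sigma]$. We use:

- the central window, with $c=p$ and $\sigma=A/2$;
- the side windows, with $c=p\pm3\sigma$ and $\sigma\in\{A/4,A/2,\dots,1/4\}$.

There are $3+2\log_2(1/A)$ windows, and their cores cover $[0,1]$.

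For $t_0<t\le t_1$, each window misses at least one value of $M_t$. For the central window, this holds because $D_t>A$. For a side window, it holds because $M_t$ has mean $p$ and the window lies strictly on one side of $p$. Lemma 2 therefore applies to $X_t=(M_t-c)/\sigma$ on $t_0\le t\le t_1$.

We next bound its quantity $\beta$. The function $\Psi$ is convex and $2$-Lipschitz, so

$$
\mathbb E\Psi(X_{t_1})-\mathbb E\Psi(X_{t_0})
\le\mathbb E\Psi(X_{t_1})-\Psi(\mathbb EX_{t_1})\le\frac{2D_{t_1}}\sigma\le\frac{4A}\sigma .
$$

Also $\mathbb P(|X_t|<2)\le2A/\sigma$ for $t\le t_1$. This is trivial for the central window. For a side window it is Markov's inequality, since the window is at distance $\sigma$ from $p$. Thus $\sigma\beta\le6A$.

After undoing the scaling, the steps that start in one core contribute at most $CK(k,H)A$. Summing over windows and phases gives

$$
\sum_{t<H}\mathbb E|M_{t+1}-M_t|\le CK(k,H)\sum_{A<2p}A\Big(3+2\log_2\frac1A\Big)\le CK(k,H)\,\phi(p). \qquad∎
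$$

### A.4 Proof of Theorem 2

**Part 1, $\gamma<1$.** Write $p=d_\gamma(B)$ and $H'=H\ell$. Let $T$ be geometric, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. The law $\mu_0$ does not depend on $\theta$. By (1), (3) and $\phi\le1$,

$$
|\partial d_\gamma(B)|\le CGK(k,H')\Big(\mathbb E\,\phi(\mu_T(B))+\mathbb E\Big[\frac T{H'}\mathbf 1\{T\ge H'\}\Big]\Big).
$$

The first expectation is at most $\phi(p)$ by concavity. By memorylessness, the second is at most

$$
\frac{H'+H}{H'}\,e^{-H'/H}\le\frac{2p}e\le\phi(p).
$$

Dividing by $p$ proves the claim.

**Part 1, $\gamma=1$.** Write $p=d_1(B)$, and let $P$ be the state transition matrix of the policy. Differentiating $d_1=d_1P$ gives

$$
\partial d_1=\sum_{t\ge0}d_1(\partial P)P^t .
$$

Let $j=\lceil\log_2(2\tau/p)\rceil$ and $n=j\tau$. Then $j\le2\tau\ell$, so $n\le H\ell$.

The first $n$ terms sum to the derivative of the time-$n$ law when the initial distribution is held fixed at $d_1$. By (3), their total on $B$ is at most $CGK(k,H\ell)\phi(p)$ in absolute value.

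The signed measure $d_1\partial P$ has total mass zero and $\ell_1$ norm at most $G$. The remaining terms therefore contribute at most

$$
\frac G2\sum_{t\ge n}2^{-\lfloor t/\tau\rfloor}=G\tau2^{-j}\le Gp .
$$

Dividing by $p$ again proves the claim.

**Part 2.** Fix $t\ge1$ and write $w_t=\partial\log\mu_t$. For $y>0$ and $B=\{w_t\ge y\}$, we have $y\mu_t(B)\le\partial\mu_t(B)$. Apply (3) to this set and to $\{w_t\le-y\}$. This gives

$$
\mu_t(|w_t|\ge y)\le\min\Big\{2\exp\Big(1-\frac y{CGK(k,t)}\Big),\ \frac{4ktG^3}{y^3}\Big\}.
$$

In addition, $w_t(s)=\mathbb E[\sum_{i<t}g_i\mid s_t=s]$, and the scores $g_i$ are orthogonal. Hence $\mathbb E_{\mu_t}[w_t^2]\le tG^2$. Integrating the tail bounds yields

$$
\mathbb E_{\mu_t}[w_t^2]\le CG^2\min\{K(k,t),(kt)^{1/3},\sqrt t\}^2.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E_{d_\gamma}[(\partial\log d_\gamma)^2]\le\sum_{t\ge1}(1-\gamma)\gamma^t\,\mathbb E_{\mu_t}[w_t^2].
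$$

Each entry of the minimum at time $t$ is at most $\max\{1,t/H\}$ times its value at $H$. Since $\mathbb E\max\{1,T/H\}^2\le3$, the result follows. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** The function $p\log^2(e/p)$ is bounded on $(0,1]$. Theorem 2 and (1) thus give $|\partial d_1(B)|\le CGK(k,2\tau^2)$ for every $B$. Mixing gives

$$
\max V_\gamma-\min V_\gamma\le\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau.
$$

Since $\partial d_1$ has total mass zero,

$$
\Big|\sum_s\partial d_1(s)V_\gamma(s)\Big|
=\Big|\int_{\min V_\gamma}^{\max V_\gamma}(\partial d_1)(\{V_\gamma>y\})\,dy\Big|
\le CG\tau K(k,2\tau^2).
$$

Multiply by $1-\gamma$. ∎

**Proposition 2.** We separate likely from unlikely states, as Chattopadhyay et al. (2018) do for higher Fourier levels. Fix a time $n\ge1$, a set $B$, and a component from Section 4.1. All laws below refer to this component until we average. Write $K=K(k,n)$ and

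$$
q_t=\frac{\partial^2\pi_\theta(a_t|s_t)}{\pi_\theta(a_t|s_t)},\qquad
b_t(s)=\mathbb E[g_t(M_{t+1}-M_t)\mid s_t=s].
$$

The variable $q_t$ has conditional mean zero. Differentiating the trajectory law twice and using the Markov property gives

$$
\partial^2\mu_n(B)=\sum_{t<n}\mathbb E[q_t(M_{t+1}-M_t)]+2\sum_{t=1}^{n-1}\sum_s\partial\mu_t(s)\,b_t(s).
$$

By Theorem 1, the first sum is at most $CG_2K$ in absolute value, and $\sum_{t,s}\mu_t(s)|b_t(s)|\le CGK$. Also $|b_t|\le G$. By (2), Theorem 1 and the monotonicity of $\phi$,

$$
|\partial\mu_t(s)|\le CGK\,\phi(\mu_t(s))\le CGK\log(ekn)\Big(\mu_t(s)+\frac1{kn}\Big).
$$

The double sum has at most $kn$ nonzero terms. Therefore

$$
|\partial^2\mu_n(B)|\le C\big(G^2K^2\log(ekn)+G_2K\big).
$$

Now average over components and over the geometric time $n=T$. By (1), the bound at $n$ is at most $\max\{1,n/H\}^3$ times its value at $H$, and this factor has bounded expectation. Hence $\|\partial^2d_\gamma\|_1$ is at most a constant times the expression defining $L$.

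Write $J_\gamma=\sum_sd_\gamma(s)\bar r(s)$, where $\bar r(s)=\sum_a\pi_\theta(a|s)r(s,a)$. We have $|\partial\bar r|\le G$ and $|\partial^2\bar r|\le G_2$. Theorem 2 gives $\|\partial d_\gamma\|_1\le CGK(k,H)$. The product rule now proves $L$-smoothness.

Each gradient step increases $J_\gamma\in[0,1]$ by at least $\|\nabla_\theta J_\gamma\|^2/(2L)$, which gives the iteration bound. ∎

### A.6 Proof of Theorem 3

We describe each MDP as a program that reads the actions. A program that finishes early keeps its output until time $n$.

**Part 1.** We use alternating read-once formulas, as in Brody and Verbin (2010) and Steinberger (2013). Let $F_0$ indicate that one action equals $+1$. Let $F_j=1$ exactly when $n_j$ independent copies of $F_{j-1}$ all equal $0$.

The formula $F_1$ needs two states. To evaluate $F_j$, run the copies of $F_{j-1}$ in sequence and add one absorbing rejecting state. Thus $F_{k-1}$ needs at most $k$ states.

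Write $p_j=\mathbb P(F_j=1)$ and $L_j=\log(1/p_j)$, so that $L_j=n_j\log\frac1{1-p_{j-1}}$. Since $(1-p)\log\frac1{1-p}\le p$,

$$
\frac{|\partial L_j|}{L_j}=\frac{|\partial p_{j-1}|}{(1-p_{j-1})\log\frac1{1-p_{j-1}}}\ge|\partial L_{j-1}|.
$$

As $|\partial L_0|=1$, we obtain $|\partial L_{k-1}|\ge L_1\cdots L_{k-1}$.

Put $\lambda=\log n/(4k)\ge1$. For $j<k-1$, choose $n_j$ minimal such that $L_j\ge\lambda$ at $\theta=0$. Choose $n_{k-1}$ minimal such that $L_{k-1}\ge\ell$. Inductively $p_{j-1}\le1/2$, so each $L_j$ exceeds its target by at most $\log2$. The accepting state therefore has the stated probability and derivative.

It remains to check the length. For $j\le k-1$ we have $p_{j-1}\ge e^{-\lambda}/2$. Hence

$$
n_j\le2\lambda e^\lambda+1\le e^{2\lambda}\quad(j<k-1),\qquad n_{k-1}\le2\ell e^\lambda+1\le\ell e^{2\lambda}.
$$

The total length is at most $\ell e^{2\lambda k}=\ell\sqrt n\le n$.

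**Part 2.** We use recursive amplification without a stack, an idea of Braverman, Garg and Zamir (2021).

Suppose that a program outputs a sign with mean $m(\theta)$, where $m(0)=0$. Let $h\ge1$ be an integer. Use independent outputs as the steps of a walk started at $0$, and stop at the first time $\sigma$ when the walk reaches $\pm h$ or has made $h^2$ steps. From the final position $S$, output a random sign with mean $S/h$.

The new mean is $m(\theta)\,\mathbb E_\theta[\sigma]/h$. At $\theta=0$,

$$
\mathbb E\sigma=\mathbb ES^2\ge h^2\,\mathbb P(|S|=h),\qquad \mathbb E\sigma\ge h^2\,\mathbb P(|S|<h).
$$

Thus $\mathbb E\sigma\ge h^2/2$, and the derivative at zero is multiplied by at least $h/2$.

At the first level, the actions themselves are the steps. This uses $2h+1$ states and time $h^2$.

At each higher level, one step of the walk is carried out as follows. The walker, if not yet stopped, is at one of at most $h$ interior positions of the current parity. Give each such position its own time slot. In the slot for position $y$, a walker at $y$ runs the lower program and moves to $y\pm1$, while a walker elsewhere waits. The clock identifies $y$, so the lower program need not store it. A move changes parity, so the walker moves at most once in the sweep.

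Each higher level therefore adds at most $2h+1$ states and multiplies the length by at most $h^3$. The random output is drawn as part of the last transition.

Let $N=(bn)^{1/3}$, so that $b\le N\le\sqrt n$. Use $q=1+\lfloor\log_bN\rfloor$ levels, and note that $2\le q\le1+R/2\le R$. Take

$$
h_1=\dots=h_{q-1}=b,\qquad h_q=\lfloor N/b^{q-1}\rfloor\le b.
$$

Then $N/2\le\prod_jh_j\le N$. The program has at most $3bR\le k$ states and length at most $(\prod_jh_j)^3/b\le n$. The mean of its output has derivative at least

$$
2^{-q}\prod_jh_j\ge2^{-R-1}(bn)^{1/3}.
$$

The output is a sign determined by $s_n$, so this derivative is at most $\mathbb E_{\mu_n}|\partial\log\mu_n|$. ∎
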